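# A One-Inequality Proof of the Chain Theorem for Prize-Collecting Multi-Covering With Submodular Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a submodular function on the subsets of a finite set $E$, with $f(\emptyset)=0$, and let $\mathbf w\ge \mathbf 0$ be a demand vector. Porumbel showed that the dual Linear Program (LP) of **Prize-Collecting Multi-Covering With Submodular Pricing** keeps its optimum value when its $2^{|E|}$ subset constraints are reduced to a chain. The chain consists of minimizers of $f$, one inside each upper level set of $\mathbf w$. We give a short proof that applies the submodular inequality once, inside one induction. We build sets that are nested by definition and take the successive differences of their values as a dual solution. The feasibility of this solution certifies both that the sets are minimizers and that the solution is optimal. The proof needs no tight-set lemma, exchange argument, auxiliary submodular function or strong duality. It follows the pattern of the textbook proof of Edmonds' **Greedy** theorem, but it does not invoke that theorem.

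## 1 Introduction

Submodularity of a set function $f:2^E\to\mathbb R$ means that

$$f(S\cup T)+f(S\cap T)\le f(S)+f(T)\qquad\forall S,T\subseteq E. \tag{1.1}$$

Porumbel [9] studied a covering problem whose prices have this property. One needs $w_e$ copies of each $e\in E$, the copies are bought in bundles, and each missing copy incurs a penalty. The natural LP has one column per subset of $E$. The main theorem of [9] (Theorem 1 there) shows that a chain of columns is enough, one for each distinct demand value, and that each of them minimizes a submodular function. For integer demands, the problem thus has an integer optimum that can be found by Submodular Function Minimization (SFM).

The proof in [9] starts from an optimal dual solution and recovers the chain from its tight sets by perturbation arguments. The shortest earlier proof known to us is the one indicated in [9] just after the theorem. It replaces $f$ by the function $g(A)=\min_{S\subseteq A}f(S)$ and then applies Edmonds' **Greedy** algorithm [3], [10, §§44.1–44.2]. Written out in full, this route uses submodularity for three separate purposes: to show that $g$ is submodular, that the **Greedy** vector is feasible, and that the minimizers can be nested.

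We show that the first and the third of these arguments can be dropped. We scan the elements by non-increasing demand and, at each step, we minimize $f$ only over the supersets of the previous choice. The chosen sets are then nested, and the comparison needed for feasibility holds by the very definition of the choice. We do not need to know in advance that these restricted minimizers are true minimizers, because this follows from feasibility. Neither the theorem nor the dual solution is new. Our contribution is the shorter argument.

Section 2 sets up the LPs. Section 3 proves the theorem and derives the primal and dual optimal solutions. Section 4 compares the proof with earlier ones and credits the ideas it borrows, and Section 5 concludes.

## 2 The Formal Model

### 2.1 The Primal and Dual Programs

The data are a ground set $E$ of size $n\ge1$, demands $\mathbf w\in\mathbb R^E_+$, penalties $\mathbf x\in\mathbb R^E$, and a submodular price function $\bar f$ with $\bar f(\emptyset)=0$. We write $z(S)=\sum_{e\in S}z_e$ for any $\mathbf z\in\mathbb R^E$. If bundle $S$ is bought $\pi_S$ times, the total cost is

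$$\sum_{S}\bar f(S)\pi_S+\sum_{e}x_e\Big(w_e-\sum_{S\ni e}\pi_S\Big)=\mathbf w^\top\mathbf x+\sum_S f(S)\pi_S,\qquad\text{where } f(S)=\bar f(S)-x(S).$$

The function $f$ is submodular and $f(\emptyset)=0$. We assume nothing else about it, so it may take either sign and need not be monotone. Dropping the constant $\mathbf w^\top\mathbf x$, we obtain the primal-dual pair of [9, § 2.2]:

$$\min\Big\{\sum_S f(S)\pi_S\ :\ \sum_{S\ni e}\pi_S\le w_e\ \ \forall e\in E,\quad \boldsymbol\pi\ge\mathbf 0\Big\}, \tag{2.1a}$$

$$\max\big\{\mathbf w^\top\mathbf z\ :\ z(S)\le f(S)\ \ \forall S\subseteq E,\quad \mathbf z\le\mathbf 0\big\}. \tag{2.1b}$$

Program (2.1b) is program (3.1) of [9].

### 2.2 Demand Levels

Let $\bar w_0<\bar w_1<\dots<\bar w_k$ be the distinct demand values, and put $\bar w_{-1}=0$. For $\ell\in[0..k]$, define

$$E_\ell=\{e\in E: w_e\ge\bar w_\ell\},\qquad \lambda_\ell=\bar w_\ell-\bar w_{\ell-1}\ge0.$$

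Thus $E_0=E$, and $E_{\ell+1}$ is $E_\ell$ without its elements of lowest demand. By telescoping,

$$w_e=\sum_{\ell\,:\,e\in E_\ell}\lambda_\ell\quad\forall e\in E,\qquad\text{and so}\qquad \mathbf w^\top\mathbf z=\sum_{\ell=0}^k\lambda_\ell\, z(E_\ell)\quad\forall\mathbf z\in\mathbb R^E. \tag{2.2}$$

## 3 The Proposed Proof

### 3.1 The Chain Theorem

**Theorem 1** (Porumbel [9]). *Let $f$ be submodular with $f(\emptyset)=0$, and let $\mathbf w\ge\mathbf 0$. There are sets $S_k\subseteq\dots\subseteq S_1\subseteq S_0$, with $S_\ell$ a minimizer of $f$ over all subsets of $E_\ell$, such that (2.1b) and its relaxation*

$$\max\big\{\mathbf w^\top\mathbf z\ :\ z(S_\ell)\le f(S_\ell)\ \ \forall\ell\in[0..k],\quad\mathbf z\le\mathbf 0\big\} \tag{3.1}$$

*have the same optimum value, namely* $\mathrm{OPT}=\sum_{\ell=0}^k\lambda_\ell f(S_\ell)$.

*Proof.* Number the elements so that $w_1\ge\dots\ge w_n$. Each $E_\ell$ is then a prefix $[1..i]$. Put $M_0=\emptyset$ and, for $i=1,\dots,n$, choose

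$$M_i\in\operatorname{argmin}\big\{f(T): M_{i-1}\subseteq T\subseteq[1..i]\big\},\qquad z^*_i=f(M_i)-f(M_{i-1}). \tag{3.2}$$

Since $M_{i-1}$ is a candidate at step $i$, we have $\mathbf z^*\le\mathbf 0$.

We prove $z^*(S)\le f(S)$ by induction on $|S|$, the case $S=\emptyset$ being trivial. Let $i=\max S$ and $M=M_{i-1}$. Then $i\notin M$, and $S\cup M$ is a candidate at step $i$. Hence

$$z^*(S)\ \le\ z^*_i+z^*(S\cap M)\ \le\ f(S\cup M)-f(M)+f(S\cap M)\ \le\ f(S). \tag{3.3}$$

The first inequality uses $\mathbf z^*\le\mathbf 0$, the second uses the choice of $M_i$ and the induction hypothesis, and the third is (1.1). So $\mathbf z^*$ is feasible in (2.1b).

Take $S_\ell=M_{|E_\ell|}\subseteq E_\ell$. These sets are nested, and (3.2) telescopes to $z^*(E_\ell)=f(S_\ell)$. Each $S_\ell$ is a minimizer, because $f(S)\ge z^*(S)\ge z^*(E_\ell)=f(S_\ell)$ for all $S\subseteq E_\ell$. Finally, by (2.2), every $\mathbf z$ feasible in (3.1) satisfies

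$$\mathbf w^\top\mathbf z=\sum_\ell\lambda_\ell\, z(E_\ell)\ \le\ \sum_\ell\lambda_\ell\, z(S_\ell)\ \le\ \sum_\ell\lambda_\ell f(S_\ell)=\mathbf w^\top\mathbf z^*. \tag{3.4}$$

Thus $\mathbf z^*$ is optimal in both programs. $\square$

The statement in [9] prints strict inclusions between the sets $S_\ell$, whereas its proof gives weak ones, as above. Repetitions cannot be avoided: if $f(S)=|S|$, every $S_\ell$ is empty. Deleting the repeated sets yields a strict chain and leaves (3.1) unchanged.

### 3.2 The Primal and Dual Optimal Solutions

The proof in [9] also describes an arbitrary optimal dual solution, and a primal optimum is deduced from it. We recover both facts from (3.4), for any choice of minimizers.

**Corollary 2.** *Under the assumptions of Theorem 1, let $T_\ell$ be any minimizer of $f$ over the subsets of $E_\ell$, for each $\ell\in[0..k]$. The sets $T_\ell$ need not be nested.*

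1. *Program (3.1) still has optimum value* $\mathrm{OPT}$ *when each $S_\ell$ is replaced by $T_\ell$.*
2. *A feasible solution $\mathbf z$ of (2.1b) is optimal if and only if, for each $\ell$ with $\lambda_\ell>0$, we have $z(T_\ell)=f(T_\ell)$ and $z_e=0$ for all $e\in E_\ell\setminus T_\ell$.*
3. *The solution $\pi^*_S=\sum_{\ell:\,T_\ell=S}\lambda_\ell$ is optimal in (2.1a), with value* $\mathrm{OPT}$. *It is integer if $\mathbf w$ is integer.*

*Proof.* Since $T_\ell\subseteq E_\ell$ and $f(T_\ell)=f(S_\ell)$, relation (3.4) holds with $T_\ell$ in place of $S_\ell$. This gives part 1, and its equality case gives part 2.

For part 3, $\boldsymbol\pi^*$ is feasible by $T_\ell\subseteq E_\ell$ and (2.2), and its value is $\sum_\ell\lambda_\ell f(T_\ell)=\mathrm{OPT}$. Any feasible $\boldsymbol\pi$ has value

$$\sum_S f(S)\pi_S\ \ge\ \sum_S z^*(S)\pi_S=\sum_e z^*_e\sum_{S\ni e}\pi_S\ \ge\ \mathbf w^\top\mathbf z^*=\mathrm{OPT}.$$

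Integer demands give integer $\lambda_\ell$. $\square$

Ties in (3.2) may be broken arbitrarily. To obtain the *maximal* minimizers used in [9], always choose $M_i$ of largest cardinality. Indeed, if $T$ minimizes $f$ over the subsets of $[1..i]$, then $f(T\cup M_i)\le f(M_i)+f(T)-f(T\cap M_i)\le f(M_i)$, which forces $T\subseteq M_i$.

**Example 3.2.A.** Two facilities have demands $\mathbf w=(2,1)$ and penalties $\mathbf x=(2,2)$. A working day costs $3$ at the first, $2$ at the second, and $3$ at both together. Thus $f(\{1\})=1$, $f(\{2\})=0$ and $f(\{1,2\})=-1$.

Rule (3.2) gives $M_1=\emptyset$, $M_2=\{1,2\}$ and $\mathbf z^*=(0,-1)$, so $\mathrm{OPT}=-1$. The best plan is to work one day jointly and to pay one penalty, at a total cost of $\mathbf w^\top\mathbf x+\mathrm{OPT}=5$.

It matters that the differences are taken along the sets $M_i$. The ordinary **Greedy** vector of $f$ is $(1,-2)$, and truncating it at zero gives the non-optimal solution $(0,-2)$.

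### 3.3 Running Time and Demand Changes

Step $i$ of (3.2) is one SFM, for the function $T\mapsto f(M_{i-1}\cup T)$ on the ground set $[1..i]\setminus M_{i-1}$. Orlin's algorithm [8] solves an SFM in $\mathcal O(n^5\gamma+n^6)$ time, where $\gamma$ is the cost of one evaluation of $f$. Both optimal solutions are therefore found in $\mathcal O(n^6\gamma+n^7)$ time. This lies within the $\mathcal O(n^7\gamma+n^8)$ bound that [9] derives from strong maps and the Fleischer-Iwata framework [5]. The speed of repeated calls to Orlin's algorithm is already noted in [9], and we claim no algorithmic advance.

Rule (3.2) depends on $\mathbf w$ only through the numbering of $E$. Hence one run solves the problem for all demand vectors with $w_1\ge\dots\ge w_n\ge0$ (compare [9, § 3.3.2.1]). The vector $\mathbf z^*$ is optimal for all of them, and it is integer whenever $f$ is integer-valued.

## 4 Related Proofs and Ideas

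### 4.1 Reduction to the Greedy Algorithm

The closest earlier proof combines Edmonds' reduction of a submodular function by a vector with his **Greedy** theorem; see [3], [10, §§44.1–44.2] and [2, Prop. B.4]. With $g(A)=\min_{S\subseteq A}f(S)$, it has five steps.

1. Show that $g$ is submodular, by applying (1.1) to minimizers inside two arbitrary sets.
2. Check that the submodular polyhedron of $g$ is the feasible region of (2.1b).
3. Show by induction, using the submodularity of $g$, that its **Greedy** vector is feasible.
4. Prove optimality by summing over the demand levels.
5. Apply (1.1) again to show that minimizers inside nested sets can be chosen nested.

Our proof keeps only the counterparts of steps 3 and 4, namely (3.3) and (3.4), and adds one line to verify that the $S_\ell$ are minimizers. Steps 1, 2 and 5 have not been moved into a lemma or a citation. They are never needed. In hindsight $f(M_i)=g([1..i])$, so $\mathbf z^*$ is exactly the **Greedy** vector of $g$.

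The induction pattern is borrowed from the standard proof of the **Greedy** theorem [10, §44.2]. That proof passes from $S$ to $S\setminus\{i\}$, whereas (3.3) passes to $S\cap M_{i-1}$. If $f$ is non-increasing, we may take $M_i=[1..i]$, and the two inductions coincide. Every submodular function becomes non-increasing when the penalties are large enough, so this special case is the **Greedy** theorem itself. The general theorem therefore needs no more induction or use of submodularity than the classical result it contains.

The estimate in (3.3) also has the form of the usual estimate for joining a vector of a restriction to a vector of a contraction [1, § 5].

### 4.2 Tight Sets, Uncrossing and Convexity

The proof in [9] takes an optimal dual solution and uses the closure of its tight sets under union and intersection. It then shows that certain coordinates vanish, first by raising one coordinate and then by exchanging value between two. One can avoid the exchange by raising the coordinates one at a time in demand order, as in Edmonds' treatment of polymatroids [3]. This still requires the closure lemma for unions, and the chain must still be assembled from tight sets afterwards. In (3.2), the chain comes first and the vector is read from it.

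Two other standard methods apply. One can uncross an optimal solution of (2.1a), in the manner of Edmonds and Giles [4]. One can also minimize the Lovász extension [7] of $f$ over the box $[\mathbf 0,\mathbf w]$, as done for unit demands in [1, § 4]. The first method needs an extremal choice among the optimal solutions, and the second needs the **Greedy** theorem. Both then pass to (2.1b) by strong duality.

### 4.3 Nested Minimizers

Searching only among the supersets of a previous minimizer is a familiar device in parametric optimization [5, 6]. It is normally justified beforehand by a monotonicity theorem for minimizers, such as that of Topkis [11]. We use the same device, but we justify it afterwards, with the dual solution that has to be constructed anyway. We know of no earlier source for this arrangement of the argument, although all its ingredients are classical.

## 5 Conclusions

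For any submodular $f$ with $f(\emptyset)=0$ and any non-negative demands, the chain theorem of [9] follows from the construction (3.2), the induction (3.3) and the summation (3.4). The same three lines give an explicit dual optimum and lead directly to the description of all dual optima and, for integer demands, to an integer primal optimum. The simplification comes from imposing the nesting at the outset and letting dual feasibility prove that nothing was lost by doing so.
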